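# Informed Asymmetric Learning: When One Privileged Signal Can Replace Another

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric reinforcement learning trains a history-dependent policy with a privileged signal that is absent at deployment. Every such signal yields unbiased policy gradients, so unbiasedness cannot tell us which one to use. We determine when a signal $J$ can replace a signal $I$ for all tasks and all learning algorithms, and what the replacement costs. The answer depends on the worst-case ratio $\kappa\ge1$ between the return variances explained by the two informed critics. Consider tasks of horizon $H$ whose model class has logarithmic size $L$, with $H\ll L\le e^{o(H)}$. Replacement is free if $I$ is a garbling of $J$. Otherwise, it multiplies the number of episodes by $(\kappa^HL)^{1+o(1)}$ in the worst case. In particular, $J$ preserves polynomial learnability if and only if $\kappa=1$. This condition is the less noisy order of information theory, which is strictly weaker than Blackwell's garbling order. Garbling becomes the exact criterion when exploration may act on the signal and, assuming one-way functions, when learning must take polynomial time.

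## 1 Introduction

Reinforcement learning agents are often trained with more sensors than they are deployed with. Asymmetric methods use the extra measurements to fit a critic [1, 2] or a world model [3, 4], while the policy depends only on the observable history. The extra measurements are usually noisy and cover only part of the state, so a designer has to choose among imperfect signals.

Ebi et al. [5] show that a critic may condition on any state-dependent signal without biasing the policy gradient. They leave open which signals are necessary or sufficient for effective learning. They also call for a quantitative criterion that weighs informativeness against model complexity. Their later work [6] proposes two statistical tests of whether a signal helps to predict returns, and Bokov et al. [7] give a PAC-Bayesian criterion for supervised learning. These criteria do not determine how many episodes are needed to learn a good policy.

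Existing guarantees concern particular signals. Access to the full state removes an aliasing term from the critic's error [8] and makes tabular partially observable Markov decision processes (POMDPs) learnable from polynomially many episodes [9, 10]. Observations that statistically reveal the whole state also suffice [11, 12]. Partial state information can leave learning exponentially hard [13], although it gives exponential savings on some parity tasks [14]. None of these results compares two arbitrary partial signals.

Statistics and information theory offer several candidate comparisons. Garbling is the exact criterion for a single decision [15], and Rényi divergences govern repeated binary experiments [16]. The weaker less noisy order [17] determines when secret communication is possible [18], with garbling taking its place against efficient eavesdroppers under obfuscation assumptions [19]. The less noisy order has a $\chi^2$ characterization [20], is preserved by products [21], and has a quantitative version called the domination factor (see [22]).

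In this work, we identify the comparison that governs asymmetric reinforcement learning. For finite signals $I$ and $J$, the worst-case cost of using $J$ in place of $I$ is as follows.

| Relation | Factor in episodes | Factor if exploration acts on the signal | Polynomial time preserved |
|---|---|---|---|
| $I$ is a garbling of $J$ | at most $1$ | at most $1$ | yes |
| $\kappa=1$, not a garbling | $\widetilde\Theta(L)$ | at least $e^{\Omega(H)}$ | no, given one-way functions |
| $\kappa>1$ | $\kappa^{(1+o(1))H}$ | at least $e^{\Omega(H)}$ | no, given one-way functions |

A one-step property of the informed critic of [5] thus controls the sample complexity of all algorithms, including their exploration.

The upper bound is a black-box reduction. It combines the hybrid argument for less noisy channels [21] with the estimation-to-decisions principle [23, 24]. The lower bounds for $\kappa>1$ embed the parity and repetition operations of statistical-distance polarization [25, 26] in a combination lock [27]. The computational result parallels [19], but concerns learning and needs only one-way functions.

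## 2 Background

This section defines the learning problem and the quantity $\kappa$. Appendix A collects the notation.

### 2.1 Partially observable Markov decision processes

We consider episodic POMDPs with finite spaces. A state $s\in\mathcal S=\mathcal X\times\mathcal S'$ contains a component $x\in\mathcal X$ that training-time sensors can probe. A model $M$ consists of kernels
$$T_t(s_t,o_t,r_t\mid s_{t-1},a_t),\qquad t=1,\dots,H,$$
with actions in $\mathcal A$, observations in $\mathcal O$, rewards in $\mathcal R\subset[0,1]$, and a fixed start state $s_0$.

The history is $h_t=(a_1,o_1,\dots,a_t,o_t)$. A policy draws $a_t\sim\pi(\cdot\mid h_{t-1})$, and its value $V_M(\pi)$ is the expected total reward.

### 2.2 Privileged signals and learners

A *signal* is a channel $W:\mathcal X\to\Delta(\mathcal Y)$ with finite $\mathcal Y$. During training it emits $y_t\sim W(\cdot\mid x_t)$, with fresh noise at each step. An episode produces the *record* $\tau=(h_H,r_{1:H},y_{1:H})$, whose law we denote by $P^W_{M,\pi}$.

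This covers the informed POMDP of [3, 5]. To see this, take $x_t$ to be the state together with the observation, and let $W$ be the conditional law of the information variable given both.

Throughout, we fix two known signals $I:\mathcal X\to\Delta(\mathcal I)$ and $J:\mathcal X\to\Delta(\mathcal J)$. We call $I$ a *garbling* of $J$ if $I=JG$ for some channel $G:\mathcal J\to\Delta(\mathcal I)$.

**Definition 2.1 (Learner).** *A $W$-learner with $N$ episodes draws a random seed. It chooses the policy of each episode as a function of the seed and the earlier records. Its transcript consists of the seed and all $N$ records. Its output is a policy determined by the transcript.*

Every asymmetric actor-critic or world-model method that updates its actor between episodes is a learner in this sense.

**Definition 2.2 (Task and overhead).** *A task is a finite set $\mathcal M$ of models on common spaces, together with an accuracy $\varepsilon>0$. Its sample complexity $N_W(\delta)$ is the least $N$ for which some $W$-learner outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$ in every $M\in\mathcal M$. The overhead of replacing $I$ by $J$ is*
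$$\mathrm{Ov}(H,L)=\sup\frac{N_J(1/2)}{N_I(1/4)},$$
*where the supremum is over tasks of horizon $H$ with $\log|\mathcal M|\le L$ and $1\le N_I(1/4)<\infty$.*

### 2.3 Informed critics and the gain ratio

For a belief $b\in\Delta(\mathcal X)$ and a function $f:\mathcal X\to\mathbb R$, define the *gain*
$$\Gamma_W(b,f)=\operatorname{Var}\big(\mathbb E[f(x)\mid y]\big),\qquad x\sim b,\quad y\sim W(\cdot\mid x).$$

The gain measures how much an informed critic improves on a symmetric one. Let $G_t$ be the return after step $t$, and let $V^\pi(h_t,y_t)=\mathbb E[G_t\mid h_t,y_t]$ be the informed value function of [5]. Given $x_t$, the signal $y_t$ is independent of $(h_t,G_t)$. The law of total variance therefore gives
$$\mathbb E\Big[\big(G_t-V^\pi(h_t)\big)^2-\big(G_t-V^\pi(h_t,y_t)\big)^2\,\Big|\,h_t\Big]=\Gamma_W(b,f),$$
where $b$ is the law of $x_t$ given $h_t$, and $f(x)=\mathbb E[G_t\mid h_t,x_t=x]$. Up to an affine rescaling of $f$, every pair $(b,f)$ arises in a two-step POMDP.

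**Definition 2.3 (Gain ratio).** *The gain ratio $\kappa$ is the least number $\kappa\ge1$ such that*
$$\Gamma_I(b,f)\le\kappa\,\Gamma_J(b,f)\qquad\text{for all }b\text{ and }f.\tag{1}$$
*We set $\kappa=\infty$ if there is no such number.*

Thus $\kappa=1$ means that the exact $J$-informed critic is at least as accurate as the exact $I$-informed critic in every POMDP. This holds if and only if $J$ is less noisy than $I$ (Appendix E). In general, $\kappa$ is the $\chi^2$ form of the domination factor, truncated below at one.

## 3 Signal Transfer Algorithm

Unless $I$ is a garbling of $J$, a reading of $J$ cannot be converted into a reading of $I$. We therefore fit a world model to records that contain $J$, and run the $I$-learner inside that model. The real environment is used to test the policies that the learner requests.

**Algorithm 1 (Signal transfer).** The inputs are an $I$-learner $\mathsf A$ with $N\ge1$ episodes, a prior $\mu_1$ over models, and a budget $K$. For $e=1,\dots,K$:

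1. Run $\mathsf A$ from a fresh seed. Whenever it requests a policy $\pi$, draw a fresh $M\sim\mu_e$ and return a simulated record from $P^I_{M,\pi}$.
2. Choose $\pi_e$ uniformly among the $N$ requested policies. Execute it for one real episode with signal $J$, obtaining $\tau_e$.
3. Set $\mu_{e+1}(dM)\propto P^J_{M,\pi_e}(\tau_e)\,\mu_e(dM)$.

Return one of the $K$ simulated transcripts, chosen uniformly.

The algorithm need not identify the model or decode any $x_t$. The analysis shows that predicting $J$-records well forces the world model to predict $I$-records well under the same policies.

## 4 Theoretical Analysis of Signal Replacement

We first bound the error of Algorithm 1 and then show that both factors in its overhead are necessary. The positive constants $c$ and $C$ depend only on $I$ and $J$, and on $\lambda$ where it appears.

### 4.1 Finite-sample analysis of signal transfer

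**Theorem 4.1 (Simulation of arbitrary learners).** *Let $\kappa<\infty$ and let $M^\star$ be the true model. The output of Algorithm 1 is within total variation distance*
$$6\sqrt{\kappa^HNL/K}$$
*of the transcript of $\mathsf A$ run on $M^\star$ with signal $I$, in each of the following cases.*

*(a) The prior is uniform on a finite class $\mathcal M\ni M^\star$, and $L=\log|\mathcal M|$.*

*(b) The prior is uniform on all kernels over the given spaces, and $L=1+d\log(KH+1)$ with $d=H|\mathcal S|^2|\mathcal A||\mathcal O||\mathcal R|$.*

*In particular, for every task and all $\delta,\eta>0$,*
$$N_J(\delta+\eta)\le\big\lceil36\,\eta^{-2}\,\kappa^H\,N_I(\delta)\log|\mathcal M|\big\rceil.\tag{2}$$

The theorem assumes no observability, mixing or coverage. In case (b), the algorithm does not even need to know the task. When $\kappa=1$, every high-probability guarantee for a tabular method that uses $I$ therefore transfers to $J$ at polynomial cost in episodes. Appendix C.1 gives the proof.

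### 4.2 The exact overhead

**Theorem 4.2 (Trichotomy).** *Every pair of signals falls into exactly one of three cases.*

*(a) If $I$ is a garbling of $J$, then $\kappa=1$ and $\mathrm{Ov}(H,L)\le1$.*

*(b) If $\kappa=1$ and $I$ is not a garbling of $J$, then for $L\ge C$ and $H\ge C\log L$,*
$$c\,L/\log L\le\mathrm{Ov}(H,L)\le577\,L.$$

*(c) If $\kappa>1$, then*
$$\mathrm{Ov}(H,L)^{1/H}\to\kappa\qquad\text{as }H\to\infty,\quad L/H\to\infty,\quad(\log L)/H\to0.$$
*More precisely, fix $\lambda\in(1,\kappa)$. For all large $H$, there is a task with $8|\mathcal X|$ states, at most $C$ actions and $\log|\mathcal M|\le CH$ on which*
$$\frac{N_J(1/2)}{N_I(1/4)}\ge\frac{c\,\lambda^H}{H\log H}.$$

For finite $\kappa$, cases (b) and (c) together give $\mathrm{Ov}=(\kappa^HL)^{1+o(1)}$ in the regime of (c). Informativeness sets the exponential rate, and model complexity enters linearly. The proof is in Appendix C.2.

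A large ratio could in principle occur only on tasks that are hard with both signals. The next theorem rules this out. Consider sequences of tasks indexed by the horizon $H$, with $\log|\mathcal M|$ polynomial in $H$. Call such a sequence *polynomially learnable with $W$* if $N_W(\delta)$ is polynomially bounded in $H$ for every fixed $\delta>0$.

**Theorem 4.3 (Criterion for polynomial learnability).** *The following are equivalent.*

1. *Every sequence that is polynomially learnable with $I$ is polynomially learnable with $J$.*
2. *In every POMDP, for every policy and history, the exact $J$-informed critic has mean squared error at most that of the exact $I$-informed critic.*
3. *$J$ is less noisy than $I$.*

*If these conditions fail, then for all large $H$ there is a task with $16|\mathcal X|$ states, two actions and $\log|\mathcal M|\le H$ such that*
$$N_I(1/4)\le H\qquad\text{and}\qquad N_J(1/2)\ge\exp\big(H/(\log H)^C\big).$$

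Thus any advantage of $I$, however small and even at a single belief, can be amplified to a nearly exponential gap. Four state bits that neither signal reads are enough to do so. The proof is in Appendix C.3.

### 4.3 Guided exploration and running time

Some methods let a privileged policy collect the training data [4]. Call a learner *guided* if its training action $a_t$ may also depend on $y_{1:t-1}$ from the current episode. Its output must still be an ordinary policy.

**Theorem 4.4 (When garbling is necessary).** *If $I$ is a garbling of $J$, then every $I$-learner, guided or not, can be run with $J$ by garbling each reading. Otherwise, the following hold.*

*(a) For all large $H$, there is a task with at most $CH$ states and $\log|\mathcal M|\le H$ that a guided $I$-learner solves in one episode with probability at least $3/4$. Every guided $J$-learner needs at least $e^{cH}$ episodes to solve it with probability $1/2$.*

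*(b) Suppose that one-way functions exist and that $I$ and $J$ have rational entries. There are tasks of horizon $2n$ whose models have $O(n)$-bit descriptions and polynomial-time simulators, with the following properties for all large $n$. A polynomial-time $I$-learner solves them in one episode with probability at least $3/4$. No polynomial-time $J$-learner solves them with probability $1/2$.*

In part (b), learners represent policies as circuits. Both parts apply even when $\kappa=1$. The right way to rank signals therefore depends on how they will be used. The proof is in Appendix C.4.

### 4.4 Discussion

**An example.** Let $x$ be a bit. Let $I$ flip it with probability $0.1$, and let $J$ reveal it with probability $\rho$ and erase it otherwise. Then $\Gamma_J=\rho\operatorname{Var}_bf$ and $\Gamma_I\le0.64\operatorname{Var}_bf$, with equality at the uniform belief. Hence $\kappa=\max\{1,0.64/\rho\}$.

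For this classical pair, $I$ is a garbling of $J$ exactly when $\rho\ge0.8$ [28]. The three cases of Theorem 4.2 are therefore $\rho\ge0.8$, $\;0.64\le\rho<0.8$, and $\rho<0.64$.

**Limits of scalar scores.** At $\rho=0.6$, the signal $J$ has at least as much mutual information with $x$ as $I$ does, under every belief [28]. Yet it is nearly exponentially worse on some tasks. It is also nearly exponentially better on others, because $\Gamma_J/\Gamma_I$ is unbounded as the belief approaches a point mass. No real-valued score of a signal alone can therefore rank signals correctly for all tasks.

Testing a signal only against the task's own return can also miss its value. In the tasks of Theorem 4.3, the signal $I$ is independent of the return given the history, under every policy. This is the null hypothesis underlying the tests of [6]. Nevertheless, $I$ reduces the sample complexity from nearly exponential to linear. Those tests were designed for value estimation, whereas a criterion for learning must account for functions $f$ other than the return.

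**A task-dependent criterion.** The set of beliefs, by contrast, can be restricted. Let $\mathcal B\subseteq\Delta(\mathcal X)$ be convex. Say that a task *has beliefs in $\mathcal B$* if, for every model, policy and $t$, the law of $x_t$ given $(h_H,r_{1:H},(x_{t'})_{t'\ne t})$ lies in $\mathcal B$. Define $\kappa_{\mathcal B}$ by restricting (1) to $b\in\mathcal B$. For each $b$, this is a generalized eigenvalue problem of dimension $|\mathcal X|$.

**Proposition 4.5 (Restricted beliefs).** *For tasks with beliefs in $\mathcal B$, inequality (2) holds with $\kappa_{\mathcal B}$ in place of $\kappa$. If $\mathcal B$ is relatively open in $\Delta(\mathcal X)$ and $\kappa_{\mathcal B}>1$, then Theorem 4.2(c) also holds for these tasks with $\kappa_{\mathcal B}$.*

The proof is in Appendix C.5.

## 5 Conclusion

One privileged signal can replace another at polynomial cost in episodes exactly when its informed critic is never less accurate. When this fails, the worst-case gain ratio is the exact exponential rate of the cost. This gives a quantitative criterion of the kind requested in [5], with matching upper and lower bounds.

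The results concern finite, episodic problems with known signal laws. The lower bounds are worst-case statements and use state components that neither signal reads. The computational separation uses exponentially many states. It remains open whether a less noisy signal always permits polynomial-time transfer in tabular POMDPs.

## A Notation

Logarithms are natural unless a base is shown. For a prior $\mu$, let $P^W_{\mu,\pi}=\int P^W_{M,\pi}\,\mu(dM)$. For a law $P$ on $\mathcal X^n$, let $PW$ be the law obtained by applying $W$ independently to each coordinate.

For laws $P,Q$ on a finite set, we use the total variation distance $\mathrm{TV}$, the divergences $\mathrm{KL}$ and $\chi^2$, and
$$\mathrm{Hel}(P,Q)=1-\sum\sqrt{PQ}=\tfrac12\sum(\sqrt P-\sqrt Q)^2,\qquad\Lambda(P,Q)=\tfrac12\sum\frac{(P-Q)^2}{P+Q},$$
with $0/0=0$. If a uniform sign $u$ selects whether $y$ is drawn from $P$ or from $Q$, then
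$$\Lambda(P,Q)=\mathbb E\big[\mathbb E[u\mid y]^2\big].\tag{3}$$

## B Constructions for the Lower Bounds

Every lower-bound task has $\varepsilon=1/2$, a single reward in $\{0,1\}$, and optimal value one. The *extended run* of a learner executes its output policy in one additional episode. If the learner succeeds with probability at least $1/2$, its extended run receives a reward with probability at least $1/4$.

Short horizons are padded with idle steps. A learner with no episodes does not use its signal, so $N_I(1/4)\ge1$ whenever $N_J(1/2)\ge1$.

### B.1 The parity lock

A *code* of length $n$ and memory $w$ is a pair of laws $P_+,P_-$ on $\mathcal X^n$ with the following property. Given the sign $u$, a randomized, time-dependent automaton with $w$ states can emit a sample of $P_u$ one symbol at a time. Write $\Lambda_W=\Lambda(P_+W,P_-W)$.

Fix a code and integers $k,\ell\ge1$. For each password $\theta\in(\mathbb F_2^\ell)^k$, define a model with action set $\mathbb F_2^\ell$, constant observations, and $k$ blocks of $n$ steps.

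- Let $\alpha_q$ be the first action of block $q$. All other actions are ignored.
- Set $v_0=v_k=1$, and let $v_1,\dots,v_{k-1}$ be independent uniform signs.
- In block $q$, the probed variables are drawn from $P_{u_q}$, where $u_q=v_{q-1}v_q(-1)^{\langle\alpha_q,\theta_q\rangle}$.
- The final reward is one if and only if $\alpha=\theta$.

The state stores $x_t$, the automaton state, $u_q$, $v_q$, and whether the actions have matched $\theta$ so far. There are $8w|\mathcal X|$ states and $2^{k\ell}$ models.

**Lemma B.1 (Complexity of the parity lock).** *For $\delta\le1/4$,*
$$N_I(\delta)\le3k\ell\log(k\ell/\delta)\,\Lambda_I^{-k},\qquad N_J(1/2)+1\ge\tfrac1{32}\min\{2^{k\ell},\Lambda_J^{-k}\}.$$

*Proof.* Observations are constant, so a policy draws $\alpha$ independently of the environment's randomness. Given $\alpha$, the vector $(u_q)$ is uniform among sign vectors with product $\sigma=(-1)^{\langle\alpha,\theta\rangle}$.

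Write $P_uW=\bar P\,(1+ug)$, where $\bar P=(P_+W+P_-W)/2$. Then $\mathbb E_{\bar P}g=0$ and $\mathbb E_{\bar P}g^2=\Lambda_W$. The product of any nonempty proper subset of the $u_q$ has mean zero. Expanding the product over blocks shows that the signal blocks $y^1,\dots,y^k$ have law
$$\bar P^{\otimes k}(1+\sigma Z),\qquad Z=\prod_qg(y^q),\qquad\mathbb E_{\bar P^{\otimes k}}Z^2=\Lambda_W^k.\tag{4}$$

For the upper bound, play a standard basis vector $\alpha$, so that $\sigma$ encodes one bit of $\theta$. The two laws in (4) have affinity
$$1-\mathrm{Hel}=\mathbb E_{\bar P^{\otimes k}}\sqrt{1-Z^2}\le(1-\Lambda_I^k)^{1/2}.$$
Under either hypothesis, the likelihood-ratio test on $m$ episodes errs with probability at most the $m$-th power of the affinity. This is at most $e^{-m\Lambda_I^k/2}$. Take $m=\lceil2\log(k\ell/\delta)\Lambda_I^{-k}\rceil$ for each of the $k\ell$ bits and apply a union bound.

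For the lower bound, consider a successful $J$-learner with $N$ episodes. Let $E_\theta$ be the event that its extended run plays $\theta$ at least once. In model $\theta$, this event has probability at least $1/4$. Its probability is unchanged if all rewards are set to zero, because the two runs agree until $\theta$ is first played.

Compare this reward-free model with a null environment whose rewards are zero and whose signals have law $\bar P^{\otimes k}$. By (4) and $\mathrm{KL}\le\chi^2$, each episode contributes at most $\Lambda_J^k$ to the KL divergence. The event $E_\theta$ does not depend on the signals of the extra episode. The chain rule and Pinsker's inequality give
$$\tfrac14\le\Pr\nolimits_{\rm null}(E_\theta)+\sqrt{N\Lambda_J^k/2}.$$
The first term averages to at most $(N+1)2^{-k\ell}$ over $\theta$. Hence $N+1\ge2^{k\ell}/8$ or $N\ge\Lambda_J^{-k}/32$. □

### B.2 A test that separates the signals

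In the rest of this appendix, suppose that $I$ is not a garbling of $J$. Fix $p\ge1$ and a surjection $\varphi:\{0,1\}^p\to\mathcal X$. Let $b$ be the image of the uniform law under $\varphi$.

The next lemma amplifies Blackwell's separation argument [15]. Given a cost $\psi$ and a threshold $\bar\psi$, say that answers $a_{1:n}\in\mathcal I^n$ *pass against* $x_{1:n}$ if $\sum_t\psi(x_t,a_t)\le n\bar\psi$.

**Lemma B.2 (Separating test).** *There are a cost $\psi:\mathcal X\times\mathcal I\to\mathbb Z_{\ge0}$ with a zero in every row, a rational $\bar\psi>0$, and $\gamma\in(0,\log2]$ such that the following hold for $x_{1:n}\sim b^{\otimes n}$.*

*(a) The readings $i_{1:n}$ pass with probability at least $1-e^{-\gamma n}$.*

*(b) Any answers computed from $j_{1:n}$ and independent randomness pass with probability at most $2e^{-\gamma n}$.*

*Proof.* The garblings of $J$ form a compact convex set that excludes $I$. Since $b$ has full support, strict separation gives a cost $\psi$ with
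$$\mathbb E\,\psi(x,i)<\mathbb E\,\psi_*(j),\qquad\psi_*(j):=\min_a\mathbb E[\psi(x,a)\mid j].$$
The inequality survives a small rational perturbation, scaling to integers, and subtracting each row's minimum. Choose rationals with
$$\mathbb E\,\psi(x,i)<\bar\psi<\psi'<\mathbb E\,\psi_*(j).$$
Part (a) follows from Hoeffding's inequality.

For (b), the same inequality shows that $\sum_t\psi_*(j_t)\ge n\psi'$ except with exponentially small probability. Condition on such a $j_{1:n}$ and on the independent randomness. The answers are now fixed. The costs are independent and bounded, with total mean at least $n\psi'$. A second application of Hoeffding's inequality proves (b), for a sufficiently small $\gamma$. □

### B.3 The replay task

Let $F:\{0,1\}^{pn}\to\{0,1\}^{pn}$. Let $X_F(z)\in\mathcal X^n$ be obtained by applying $\varphi$ to the $n$ blocks of $F(z)$. The model $M_F$ has horizon $2n$.

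- The first step draws and stores a uniform label $z\in\{0,1\}^{pn}$.
- For $t\le n$, the observation is the $t$-th block of $z$, and $x_t=X_F(z)_t$. Actions are ignored.
- In the last $n$ steps, $o_t$ and $x_t$ are constant. The actions, taken from $\{0,1\}^p\times\mathcal I$, spell a label $z'$ and a string of $n$ answers. The state stores both.
- The final reward is one if and only if the answers pass against $X_F(z')$.

The optimal value is one because every row of $\psi$ has a zero. The *replay learner* observes one episode with signal $I$ and outputs the policy that submits $(z,i_{1:n})$. Let $\mathrm{err}(F)$ be its failure probability.

**Lemma B.3 (Complexity of the replay task).**

*(a) If $F$ is random and each $F(z)$ is uniform, then $\mathbb E\,\mathrm{err}(F)\le e^{-\gamma n}$.*

*(b) If $F$ is a uniformly random function, then any $J$-learner receives a reward within $N$ episodes with probability at most $3(N+1)^2e^{-\gamma n}$.*

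*Proof.* Part (a) is Lemma B.2(a).

For (b), we may withhold all rewards, since this changes nothing before the first passing submission. The labels $z^1,\dots,z^N$ drawn by the environment collide with probability at most $N^22^{-pn}\le N^2e^{-\gamma n}$. Condition on distinct labels. The words $X_F(z^e)$, each taken together with its readings, are then independent across episodes.

Fix a submission and an episode $e$. The submitted answers are computed from the readings of $X_F(z^e)$ and from independent randomness. By Lemma B.2(b), they pass against $X_F(z^e)$ with probability at most $2e^{-\gamma n}$. If the submitted label differs from every $z^e$, its word has law $b^{\otimes n}$ given the submission, and the same bound applies. A union bound over the $N$ submissions and these $N+1$ cases proves the claim. □

## C Proofs

### C.1 Proof of Theorem 4.1

We first show that, for all sequences of policies and records,
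$$\prod_{e=1}^KP^J_{M^\star,\pi_e}(\tau_e)\le e^L\int\prod_{e=1}^KP^J_{M,\pi_e}(\tau_e)\,\mu_1(dM).\tag{5}$$
In case (a), keep only the term $M=M^\star$.

In case (b), put $\zeta=1/(KH+1)$ and consider the models with kernels $(1-\zeta)T_t^\star+\zeta T_t'$, where $T'$ is arbitrary. They form a copy of the parameter space scaled by $\zeta$, so their prior mass is at least $\zeta^d$. Each gives the $K$ records at least $(1-\zeta)^{KH}\ge\exp(-1)$ times their likelihood under $M^\star$. This proves (5).

By the update rule, the integral in (5) equals $\prod_eP^J_{\mu_e,\pi_e}(\tau_e)$. Define
$$d_e(\pi)=\mathrm{KL}\big(P^J_{M^\star,\pi}\,\big\|\,P^J_{\mu_e,\pi}\big).$$
Taking logarithms and expectations in (5) yields
$$\sum_{e=1}^K\mathbb E\,d_e(\pi_e)\le L.\tag{6}$$

For every policy $\pi$, Lemmas D.1 and D.2 give
$$\mathrm{Hel}\big(P^I_{M^\star,\pi},P^I_{\mu_e,\pi}\big)\le\kappa^H\Lambda\big(P^J_{M^\star,\pi},P^J_{\mu_e,\pi}\big)\le\kappa^Hd_e(\pi).$$

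Condition on the past $\mathcal F_e$ before round $e$. Apply Lemma D.3 with $p_\pi=P^I_{M^\star,\pi}$ and $q_\pi=P^I_{\mu_e,\pi}$. The policy $\pi_e$ is uniform among the $N$ policies of the simulated run. The conditional law of the $e$-th simulated transcript is therefore within
$$6\sqrt{\kappa^HN\,\mathbb E[d_e(\pi_e)\mid\mathcal F_e]}$$
of the law of the true transcript.

Average over $e$ and over the past. Convexity of total variation, Jensen's inequality and (6) give the stated distance. Returning the output policy of the simulated transcript gives (2). □

### C.2 Proof of Theorem 4.2

**Case (a).** If $I=JG$, a $J$-learner can apply $G$ to each reading and run any $I$-learner. Moreover, $\Gamma_I\le\Gamma_J$ by conditional Jensen, so $\kappa=1$.

**Upper bounds.** For $L\ge1$, inequality (2) with $\delta=\eta=1/4$ gives $\mathrm{Ov}(H,L)\le577\kappa^HL$.

**Lower bound in case (b).** Set
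$$n=\lceil(3/\gamma)\log L\rceil,\qquad N+1=\lfloor L/(2pn)\rfloor.$$
Let $F$ be a uniformly random polynomial of degree less than $2(N+1)$ over $\mathbb F_{2^{pn}}$. The field has at least $L^3$ elements, and the values of $F$ are $2(N+1)$-wise independent and uniform.

Take $\mathcal M=\{M_F:\mathrm{err}(F)\le1/4\}$. Then $\log|\mathcal M|\le L$ and $N_I(1/4)\le1$. By Lemma B.3(a) and Markov's inequality, $M_F\in\mathcal M$ with probability at least $1/2$ when $L$ is large.

Suppose that $N_J(1/2)\le N$. Averaged over $F$, the corresponding extended run receives a reward with probability at least $1/8$. This run evaluates $F$ at no more than $2(N+1)$ points. Each new value is uniform given the earlier ones, so the run has the same law as with a uniformly random function. Lemma B.3(b) bounds its reward probability by $3(N+2)^2L^{-3}\le3/L$. This is a contradiction for large $L$. Hence $N_J(1/2)\ge N+1\ge cL/\log L$.

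**Lower bound in case (c).** Since $1<\lambda<\kappa$, some pair $(b,f)$ satisfies $\Gamma_I(b,f)>\lambda\Gamma_J(b,f)$. After centering and scaling $f$, we have
$$\mathbb E_bf=0,\qquad|f|\le1,\qquad\beta:=\Gamma_I(b,f)\in(0,1],\qquad\Gamma_J(b,f)\le\beta/\lambda.\tag{7}$$

The code $P_\pm=b(1\pm f)$ has length and memory one. Since $P_\pm W=(bW)(1\pm\mathbb E[f\mid y])$, it satisfies $\Lambda_W=\Gamma_W(b,f)$. Apply Lemma B.1 with $k=H$ and $\ell=\lceil\log_2(\lambda/\beta)\rceil$:
$$N_I(1/4)\le3H\ell\log(4H\ell)\,\beta^{-H},\qquad N_J(1/2)+1\ge\tfrac1{32}(\lambda/\beta)^H.$$
This proves the stated ratio. The limit follows by letting $\lambda\uparrow\kappa$ and, for finite $\kappa$, using the upper bound. □

### C.3 Proof of Theorem 4.3

Conditions 2 and 3 are both equivalent to $\kappa=1$, by Section 2.3 and Appendix E. By (2), they imply condition 1. It remains to construct the separating tasks when $\kappa>1$.

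Fix $\lambda\in(1,\kappa)$ and a pair $(b,f)$ as in (7). For $k\ge3$, put
$$m=\lceil\log_\lambda(12\log k)\rceil,\qquad m'=\lceil2\beta^{-m}\log k\rceil\le3\beta^{-m}\log k.$$
For a sign $u$, define
$$Q_u(x_{1:m})=\prod_{t=1}^mb(x_t)\cdot\Big(1+u\prod_{t=1}^mf(x_t)\Big).$$
To sample $Q_u$, draw signs $\sigma_1,\dots,\sigma_m$ uniformly subject to having product $u$, and draw $x_t\sim b(1+\sigma_tf)$. Only the running product of the signs has to be stored. As in (4),
$$\Lambda(Q_+W,Q_-W)=\Gamma_W(b,f)^m.$$

Use the code $P_u=Q_u^{\otimes m'}$, which has memory two. The affinity $1-\mathrm{Hel}$ is multiplicative over products, so Lemma D.1 gives
$$\Lambda_I\ge1-(1-\beta^m/2)^{m'}\ge1-\frac1k,\qquad\Lambda_J\le2m'(\beta/\lambda)^m\le6\lambda^{-m}\log k\le\frac12.$$
Apply Lemma B.1 with $\ell=1$. Since $(1-1/k)^{-k}\le4$, for every $\delta\le1/4$ we obtain
$$N_I(\delta)\le12k\log(k/\delta),\qquad N_J(1/2)+1\ge2^k/32.$$

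For some constant $C_0\ge2$ and all large $k$, the code length satisfies $mm'\le(\log k)^{C_0}$. Choose $k=\lfloor H/(\log H)^{C_0}\rfloor$, so that the lock fits in horizon $H$. The stated bounds follow for large $H$, with $C=C_0+1$. These tasks are polynomially learnable with $I$ and not with $J$. □

### C.4 Proof of Theorem 4.4

The claim for garblings is immediate, because $G$ can be applied to each reading as it arrives.

**Part (a).** Let $n=\lfloor(H-1)/2\rfloor$. For each password $\theta\in\{0,1\}^n$, define a model with action set $\mathcal I\times\{0,1\}$ as follows.

- The variables $x_1,\dots,x_n$ are independent with law $b$, and later ones are constant.
- For $t\le n$, the action at step $t+1$ supplies the answer for $x_t$. The state accumulates the cost $\psi$.
- Each of the next $n$ actions enters one bit. If the answers passed, the observations in these steps display $\theta$. All other observations are constant.
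- The final reward is one if and only if the entered string is $\theta$.

The accumulated cost is an integer of size $O(n)$, so there are $O(n)$ states. An ordinary policy that knows $\theta$ has value one. A guided $I$-learner answers with its readings and, by Lemma B.2(a), sees $\theta$ in one episode with probability at least $1-e^{-\gamma n}$.

Now consider the extended run of a guided $J$-learner with $N$ episodes, and draw $\theta$ uniformly. Couple it with a run in an environment that never displays $\theta$ and never pays a reward. The runs agree until the learner first passes or enters $\theta$.

The second run is independent of $\theta$, and Lemma B.2(b) applies to each of its episodes. The reward probability is thus at most $(N+1)(2e^{-\gamma n}+2^{-n})$. Success requires $N+1\ge e^{\gamma n}/12$.

**Part (b).** Let $F_\theta$ be a pseudorandom function family with keys, inputs and outputs of length $pn$ (Theorem E.2). Take
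$$\mathcal M_n=\{M_{F_\theta}:\mathrm{err}(F_\theta)\le1/4\}.$$
The replay learner solves this task by definition.

An episode of $M_F$, with either signal, can be simulated in polynomial time from two oracle calls to $F$, up to negligible sampling error. Pseudorandomness and Lemma B.3(a) therefore show that $\mathbb E_\theta\,\mathrm{err}(F_\theta)$ is negligible. For large $n$, at least half of the keys give models in $\mathcal M_n$.

Suppose that a polynomial-time $J$-learner succeeds for infinitely many $n$. For all large such $n$, its extended run receives a reward with probability at least $1/8$ when the oracle is $F_\theta$ with a uniform key. By Lemma B.3(b), this probability is negligible when the oracle is uniformly random. This contradicts pseudorandomness. □

### C.5 Proof of Proposition 4.5

The proof of (2) uses (1) only in Lemma D.2, with priors supported on $\mathcal M$. There, $b$ is the law of $x_t$ given $C_t$. It is a convex combination of laws of $x_t$ given $(C_t,M,(x_{t'})_{t'\ne t})$. The readings at the other steps can be dropped from this conditioning, since they are noisy functions of the $x_{t'}$. Each such law therefore lies in $\mathcal B$, and so does $b$.

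For the lower bound, choose the pair in (7) with $b\in\mathcal B$. Since $\mathcal B$ is relatively open, we can scale $f$ down until $b(1\pm f)\in\mathcal B$. Scaling does not change the ratio of the gains. In the lock of Appendix C.2, the variable $x_t$ has law $b(1+u_tf)$ given the signs, the history, the rewards and the other probed variables. By convexity, this task has beliefs in $\mathcal B$. □

## D Auxiliary Results

**Lemma D.1 (Comparison of divergences).** $\mathrm{Hel}\le\Lambda\le2\,\mathrm{Hel}\le\mathrm{KL}$.

*Proof.* The first two inequalities follow from $P+Q\le(\sqrt P+\sqrt Q)^2\le2(P+Q)$. Jensen's inequality gives $\mathrm{KL}\ge-2\log(1-\mathrm{Hel})\ge2\,\mathrm{Hel}$. □

The next lemma is a quantitative version of the product property of less noisy channels [21].

**Lemma D.2 (From one step to one episode).** *For every policy $\pi$ and all priors $\mu_+,\mu_-$,*
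$$\Lambda\big(P^I_{\mu_+,\pi},P^I_{\mu_-,\pi}\big)\le\kappa^H\Lambda\big(P^J_{\mu_+,\pi},P^J_{\mu_-,\pi}\big).$$

*Proof.* Draw a uniform sign $u$, a model $M\sim\mu_u$, and an episode under $\pi$. Then draw the readings of both signals independently given $x_{1:H}$. Let
$$C_t=(h_H,r_{1:H},j_{1:t-1},i_{t+1:H}).$$
The readings do not affect the episode. Hence, given $x_t$, the pair $(i_t,j_t)$ is independent of $(u,C_t)$.

Fix a value of $C_t$. Let $b$ be the conditional law of $x_t$, and let $f(x)=\mathbb E[u\mid C_t,x_t=x]$. By (1) and $\kappa\ge1$,
$$\begin{aligned}\mathbb E\big[\mathbb E[u\mid C_t,i_t]^2\,\big|\,C_t\big]&=\Gamma_I(b,f)+(\mathbb E_bf)^2\\&\le\kappa\big(\Gamma_J(b,f)+(\mathbb E_bf)^2\big)\\&=\kappa\,\mathbb E\big[\mathbb E[u\mid C_t,j_t]^2\,\big|\,C_t\big].\end{aligned}$$
The tuples $(C_t,j_t)$ and $(C_{t+1},i_{t+1})$ contain the same variables. Take expectations, chain the inequalities over $t=1,\dots,H$, and use (3). □

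The last lemma is a form of Hellinger subadditivity [23, 29]. We include a direct proof.

**Lemma D.3 (Change of environment).** *Let $P$ and $Q$ be the transcript laws of one learner when records under policy $\pi$ have laws $p_\pi$ and $q_\pi$, respectively. Let $\pi_n$ be its $n$-th policy, and set*
$$D=\mathbb E_Q\sum_{n=1}^N\mathrm{Hel}(p_{\pi_n},q_{\pi_n}).$$
*Then $\mathrm{TV}(P,Q)\le6\sqrt D$.*

*Proof.* Work under $Q$, and define
$$\epsilon_n=\mathrm{Hel}(p_{\pi_n},q_{\pi_n}),\qquad\xi_n=\sqrt{p_{\pi_n}(\tau_n)/q_{\pi_n}(\tau_n)}-1.$$
Given the past, $\xi_n$ has mean $-\epsilon_n$ and second moment at most $2\epsilon_n$. The martingale sum $Y=\sum_n(\xi_n+\epsilon_n)$ therefore satisfies $\mathbb EY^2\le2D$. The nonnegative variable $R=\sum_n(\epsilon_n+\xi_n^2)$ satisfies $\mathbb ER\le3D$.

The likelihood ratio is $U=\prod_n(1+\xi_n)^2$, and $\mathrm{TV}(P,Q)=\mathbb E(1-U)_+$.

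If $R\le1/4$, then every $|\xi_n|\le1/2$. Hence $\log(1+\xi_n)\ge\xi_n-\xi_n^2$, which gives
$$1-U\le-\log U\le2|Y|+2R.$$
If $R>1/4$, then $1-U\le1\le4R$. In both cases $(1-U)_+\le2|Y|+4R$, so
$$\mathrm{TV}(P,Q)\le2\sqrt{2D}+12D.$$
This is at most $6\sqrt D$ when $D\le1/36$. For larger $D$ the claim is trivial. □

## E External Results

The channel $J$ is *less noisy* than $I$ if, for every auxiliary variable $u$ jointly distributed with $x$, the reading $j$ has at least as much mutual information with $u$ as the reading $i$ does [17].

**Theorem E.1 ($\chi^2$ characterization; Theorem 1 in [20]).** *$J$ is less noisy than $I$ if and only if $\chi^2(PI\,\|\,QI)\le\chi^2(PJ\,\|\,QJ)$ for all $P,Q\in\Delta(\mathcal X)$.*

This condition is equivalent to $\kappa=1$. If $P=b(1+f)$ with $\mathbb E_bf=0$, then $\chi^2(PW\,\|\,bW)=\Gamma_W(b,f)$, and every $f$ can be centered and scaled to this form. Conversely, any $P$ has this form relative to $b=(1-\zeta)Q+\zeta P$, and the divergences converge to those of $(P,Q)$ as $\zeta\downarrow0$.

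**Theorem E.2 (Pseudorandom functions [30, 31]).** *If one-way functions exist, there is a polynomial-time computable family $F_\theta:\{0,1\}^m\to\{0,1\}^m$, with $\theta\in\{0,1\}^m$, that has the following property. Every probabilistic polynomial-time oracle algorithm has negligible advantage in distinguishing $F_\theta$ with a uniform key from a uniformly random function.*
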